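# Sharp rates for the diffusion approximation of regulated multi-class matching systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system in which $K\ge2$ classes of impatient components wait in finite or infinite buffers, and one component of each class leaves as soon as all classes are present. Arrival rates are of order $n$, buffers are at least of order $\sqrt n$, and patience times are exponential with positive limiting rates. We prove that the regulated coupled integral equation proposed by Xie and Figueroa-López is well posed. It gives the heavy-traffic limit whenever the arrivals satisfy a functional central limit theorem with a continuous limit. This corrects and extends their main theorem. For Poisson arrivals and convergent deterministic initial states, we find the exact order of the Wasserstein distance between the scaled system and the diffusion with the same parameters. It is $\log n/\sqrt n$ for paths on a bounded interval. It is $1/\sqrt n$ for the queue lengths at time $t$, uniformly in $t\ge1$ and in steady state.

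## 1. Introduction

Assembly stations and multi-party platforms often need one participant of each of several types before anything can be completed. Participants who wait may give up, and those who find their buffer full are lost. In heavy traffic it is natural to replace such a system by a diffusion. One then needs to know which diffusion to use and how large the error is.

Xie [2] obtained the diffusion limit for Poisson arrivals and infinite buffers. Xie and Figueroa-López [1] added finite buffers and stated a weak convergence theorem, based on convergence of generators. They asked whether their limit agrees with a regulated version of the equation in [2], and whether that equation has a semimartingale decomposition. They also announced a study of the equation, which we have not seen. These limit theorems concern finite horizons and give no rate. We know of no rate for this model when $K\ge3$, even with infinite buffers.

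We make three contributions, for every $K\ge2$ and exponential patience times.

First, we solve the regulated equation pathwise and show that it is the limit, without assuming Poisson or mutually independent arrivals. We also give its semimartingale decomposition in the Brownian case. The limit equation printed in [1, Theorem 1] turns out to need correction (Remark 1 and Example 1).

Second, for Poisson arrivals we bound the Wasserstein error at a fixed time by $C/\sqrt n$, uniformly in time and in steady state. We prove a matching lower bound for $t\ge1$. This is our main result. The difficulty is that the diffusion is obliquely reflected in a polyhedron, and boundary regularity theory does not cover the corners. We bound the Hessian of its semigroup by using the concavity of the stochastic flow.

Third, again for Poisson arrivals, we show that the error for whole paths on a bounded interval has exact order $\log n/\sqrt n$.

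For double-ended queues ($K=2$), diffusion limits appear in [3, 4], the interchange with the steady-state limit in [3], and admission control in [5]. Assembly-like queues go back to Harrison [6]. See [7] for finite waiting rooms and [8] for the control of matching queues.

Several of our tools have earlier sources. Generator comparison for queues follows Gurvich [9] and Braverman, Dai and Feng [10]. Our polyhedron and reflection directions also occur in optimal switching [11]. Bounding a Hessian by combining concavity with an equation is a standard device in stochastic control [12]. The path coupling uses the Komlós–Major–Tusnády theorem [13] in the manner of Kurtz [14], and its lower bound is an Erdős–Rényi argument [16].

Section 2 describes the model, and Section 3 gives the scaling and assumptions. Section 4 states and proves the results and compares the limit with that of [1].

**Notation.** For $z\in\mathbb R^K$, put
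$$|z|=\max_i|z_i|,\qquad \operatorname{osc}z=\max z-\min z,\qquad q(z)=z-(\min z)\mathbf 1,\qquad w(z)=1+\operatorname{osc}z,$$
where $\mathbf 1=(1,\dots,1)$. Then $|q(z)-q(z')|\le\operatorname{osc}(z-z')\le2|z-z'|$. A function is *invariant* if adding a multiple of $\mathbf 1$ to its argument does not change it. Vector inequalities, reciprocals and the product $\diamond$ are entrywise, with $1/\infty=0$. Paths are right continuous with left limits, and $\|x\|_T=\sup_{t\le T}|x(t)|$. The Wasserstein distances are $\mathcal W(U,V)=\inf\mathbb E|U-V|$ and $\mathcal W_T(U,V)=\inf\mathbb E\|U-V\|_T$, with infima over all couplings.

## 2. Basic Model

Class $i$ has capacity $b_i\in\mathbb N\cup\{\infty\}$, patience rate $\delta_i>0$ and arrival counting process $A_i$. Components arrive one at a time. The queue lengths satisfy $\min_iQ_i(t)=0$ and
$$Q_i(t)=Q_i(0)+A_i(t)-L_i(t)-G_i(t)-R(t).\tag{1}$$
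Here $R$ counts matches, while
$$L_i(t)=\int_0^t1_{\{Q_i(s-)=b_i\}}\,dA_i(s),\qquad G_i(t)=\Pi_i'\Big(\delta_i\int_0^tQ_i(s)\,ds\Big)$$
count blocked and abandoning components. The $\Pi_i'$ are independent unit Poisson processes, independent of $(Q(0),A)$.

We work with $Z=Q+R\mathbf 1$, which does not change when a match is removed. We recover $R=\min Z$ and $Q=q(Z)$. The buffer constraints say that $Z$ lies in the convex polyhedron
$$\mathcal D=\{z:q(z)\le b\}=\{z:z_i-z_j\le b_i\text{ for all }i,j\}.$$

## 3. Asymptotic Framework

Index the systems by $n$, fix $\lambda_0>0$, and write $\varepsilon=n^{-1/2}$. Define
$$\hat Q^n=\varepsilon Q^n,\quad\hat L^n=\varepsilon L^n,\quad\hat b^n=\varepsilon b^n,\quad\hat R^n(t)=\varepsilon(R^n(t)-\lambda_0nt),\quad\xi^n(t)=\varepsilon(A^n(t)-\lambda_0nt\mathbf 1).$$

**Assumption 1** (Buffers and patience). For each $i$, $\hat b_i^n\to b_i\in(0,\infty]$ and $\delta_i^n\to\delta_i\in(0,\infty)$.

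**Assumption 2** (Heavy traffic). $(\hat Q^n(0),\xi^n)\Rightarrow(X(0),\xi)$, where $\xi$ has continuous paths.

**Assumption 3** (Markovian case). The $A_i^n$ are independent Poisson processes with rates $\lambda_i^n=\lambda_0n+\beta_i^n\sqrt n$, where $\beta^n\to\beta\in\mathbb R^K$. The initial states are deterministic, and $\hat Q^n(0)\to X(0)$.

Assumption 3 implies Assumption 2 with $\xi(t)=\beta t+\sqrt{\lambda_0}W(t)$, where $W$ is a standard $K$-dimensional Brownian motion. So do the hypotheses of [1, Theorem 1].

Let $x$ be a path with $x(0)\in\mathcal D$. A *solution* for the data $(x,\delta,b)$ is a pair $(Z,L)$ such that $Z(t)\in\mathcal D$, $L$ is nondecreasing, $L(0)=0$, and
$$Z(t)=x(t)-\int_0^t\delta\diamond q(Z(s))\,ds-L(t),\qquad\int_0^\infty1_{\{q_i(Z(s))<b_i\}}\,dL_i(s)=0.\tag{2}$$
In terms of $Q=q(Z)$ and $R=\min Z$, this is the regulated coupled equation of [1].

Let $\hat Z^n=\hat Q^n+\hat R^n\mathbf 1$. By (1), $(\hat Z^n,\hat L^n)$ is a solution for $(x^n,\delta^n,\hat b^n)$, where
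$$x^n=\hat Q^n(0)+\xi^n-\hat M^n,\qquad\hat M_i^n(t)=\varepsilon G_i^n(t)-\delta_i^n\int_0^t\hat Q_i^n\,ds.\tag{3}$$
Each $\hat M_i^n$ is a local martingale with bracket $\varepsilon\delta_i^n\int_0^t\hat Q_i^n\,ds$. Under Assumption 3, the generator of $\hat Q^n$ acts on invariant functions by
$$\mathcal A_nf(z)=\sum_i\lambda_i^n1_{\{q_i(z)<\hat b_i^n\}}\big(f(z+\varepsilon e_i)-f(z)\big)+\sum_i\frac{\delta_i^nq_i(z)}{\varepsilon}\big(f(z-\varepsilon e_i)-f(z)\big).\tag{4}$$

## 4. Asymptotic analysis

**Theorem 1.** *Let $b\in(0,\infty]^K$ and $\delta\in(0,\infty)^K$. For every continuous $x$ with $x(0)\in\mathcal D$, equation (2) has a unique solution, and this solution is continuous. Under Assumptions 1 and 2,*
$$(\hat Q^n,\hat R^n,\hat L^n)\Rightarrow(X,R,L)$$
*in the Skorokhod space. Here $(Z,L)$ is the solution with input $X(0)+\xi$, $X=q(Z)$ and $R=\min Z$.*

Under Assumption 3, let $X^n$ be the diffusion defined like $X$, but with parameters $(\beta^n,\delta^n,\hat b^n)$ and initial state $\hat Q^n(0)$. Put
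$$\eta_n=|\hat Q^n(0)-X(0)|+|\beta^n-\beta|+|\delta^n-\delta|+|1/\hat b^n-1/b|.$$

**Theorem 2.** *Let Assumptions 1 and 3 hold. For large $n$, each of $\hat Q^n$, $X^n$ and $X$ has a unique stationary law, which we regard as its law at $t=\infty$. There are $c,C>0$ such that, for all large $n$,*
$$\frac c{\sqrt n}\le\inf_{1\le t\le\infty}\mathcal W\big(\hat Q^n(t),X^n(t)\big)\le\sup_{0\le t\le\infty}\mathcal W\big(\hat Q^n(t),X^n(t)\big)\le\frac C{\sqrt n}.\tag{5}$$
*For each $T>0$ there are $c_T,C_T>0$ such that, for all large $n$,*
$$c_T\frac{\log n}{\sqrt n}\le\mathcal W_T(\hat Q^n,X^n)\le C_T\frac{\log n}{\sqrt n}.\tag{6}$$
*The same bounds hold with $X$ in place of $X^n$, after adding $C\eta_n$ and $C_T\eta_n$ to the respective upper bounds.*

Steps 1 and 2 prove Theorem 1. Steps 3 to 5 prove the upper bound in (5), Step 6 proves the upper bound in (6), and Step 7 completes Theorem 2. Fix positive numbers $b_*\le1\le\delta^*$ and $\delta_*$ such that all scaled buffers are at least $b_*$ and all patience rates lie in $[\delta_*,\delta^*]$.

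### Step 1. The deterministic equation

Let $\omega_x[s,t]=\sup_{r,r'\in[s,t]}|x(r)-x(r')|$. Call $[s,t]$ *short* if $t-s\le1/(4\delta^*)$ and $\omega_x[s,t]<b_*/3$. Let $N_x[s,t]$ be the least number of equal short intervals into which $[s,t]$ can be divided. For a solution we write $Q=q(Z)$ and $R=\min Z$.

**Lemma 1.** *Let $[s,t]$ be short and $\omega=\omega_x[s,t]$. Every solution has the following properties.*

*(a) If $Q_j$ vanishes somewhere in $[s,t]$, then $Q_j\le3\omega$ and $L_j$ is constant on $[s,t]$.*

*(b) $Q_i(r')+L_i(r')-L_i(r)\le Q_i(r)+3\omega$ for $s\le r\le r'\le t$.*

*(c) $L_i(t)-L_i(s)\le(Q_i(s)+3\omega-b_i)^+$.*

*Proof.* For $r\le r'$, equation (2) for a class that is empty at $r$ gives $R(r')-R(r)\le\omega$.

Suppose $Q_j(t')=0$, and let $r_0$ be the least time in $[s,t']$ with $L_j(r_0)=L_j(t')$. For $r\in[r_0,t']$,
$$Q_j(r)\le2\omega+\delta^*\int_r^{t'}Q_j,$$
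so $Q_j(r)\le2e^{1/4}\omega\le3\omega<b_j$. If $r_0>s$, it follows that $L_j$ does not jump at $r_0$. The displayed inequality then also holds at $r_0-$, and gives $Q_j(r_0-)\le3\omega$. Thus $L_j$ is constant just before $r_0$, a contradiction. This proves (a) on $[s,t']$.

Applying this to a class that is empty at $r'$ gives $R(r)-R(r')\le2\omega$. Now (b) follows from (2), and (b) gives the rest of (a). For (c), take $r=s$ in (b) and note that $Q_i(r')=b_i$ for $dL_i$-almost every $r'$. ∎

On any interval with $N=N_x[s,t]<\infty$, we therefore have
$$\sup_{[s,t]}|Q|\le|Q(s)|+N,\qquad|L(t)-L(s)|\le3N\omega_x[s,t].\tag{7}$$

**Lemma 2** (Maximum principle). *Let $(Z,L)$ be a solution with $N=N_x[0,T]<\infty$, and let $\eta\ge0$. Let $v=v(0)+L-U+\int_0^\cdot g\,ds$, where $v(0)\le0$, $U$ is nondecreasing with $U(0)=0$, and $g$ is bounded. Suppose that on $[0,T]$:*

- *$g_i\le\delta^*(\max v+\eta)$ whenever $v_i>0$;*
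- *$v_i\le v_j+\eta$ whenever $Q_i=b_i$ and $Q_j=0$.*

*Then $\max v\le(N+1)e^{\delta^*T}\eta$ on $[0,T]$.*

*Proof.* Put $\bar v=(\max v)^+$ and $y_i=v_i^+-\delta^*\int_0^\cdot(\bar v+\eta)$. Then $y_i$ is nonincreasing on intervals where $L_i$ is constant, and it can jump upward only when $Q_i=b_i$.

Let $[s,t]$ be short and $a=\max y(s)$. If class $i$ is full at $r\in[s,t]$, choose a class $j$ that is empty at $r$. Lemma 1(a) gives $y_i(r)\le y_j(r)+\eta\le a+\eta$.

For general $r$, let $r_0$ be the supremum of the times in $[s,r]$ at which class $i$ is full, or $s$ if there are none. Then $y_i(r_0)\le a+\eta$, by taking a left limit if necessary, and $L_i$ is constant on $[r_0,r]$. So again $y_i(r)\le a+\eta$.

Iterating over the $N$ intervals gives $\bar v(t)\le N\eta+\delta^*\int_0^t(\bar v+\eta)$. Gronwall's inequality finishes the proof. ∎

**Lemma 3.** *(a) Consider solutions for $(x,\delta,b)$ and $(x',\delta',b')$. Suppose $N=N_x[0,T]+N_{x'}[0,T]<\infty$, and put $S=1+\|Q\|_T+\|Q'\|_T$. Then*
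$$\|Z-Z'\|_T+\|L-L'\|_T\le C_TN\big(\|x-x'\|_T+S|\delta-\delta'|+S^2|1/b-1/b'|\big).\tag{8}$$

*(b) A continuous input has exactly one solution, and it is continuous.*

*(c) Fix a continuous $\xi$ with $\xi(0)=0$, and let $Z^z$ be the solution with input $z+\xi$. Each map $z\mapsto Z_i^z(t)$ is concave on $\mathcal D$, and*
$$|Z^z(t)-Z^{z'}(t)|\le|z-z'|,\qquad\operatorname{osc}\big(Z^z(t)-Z^{z'}(t)\big)\le e^{-\delta_*t}\operatorname{osc}(z-z').\tag{9}$$

*Proof.* (a) Put $h=x'-x+\int_0^\cdot(\delta-\delta')\diamond Q'$ and
$$v=Z'-Z-h=L-L'+\int_0^\cdot\delta\diamond(Q-Q').$$
We have $Q_i-Q_i'\le\max v-v_i+2\|h\|_T$. If $Q_i=b_i$ and $Q_j=0$, then
$$v_i-v_j\le(Q_i'-b_i)^++2\|h\|_T\le S^2|1/b-1/b'|+2\|h\|_T.$$
Apply Lemma 2 with $\eta$ equal to the last expression, and then exchange the two solutions. The bound for $L-L'$ follows from (2).

(b) Uniqueness follows from (a). For a step input, a solution is explicit. Between jumps, $R$ is constant and $Q_i$ decays at rate $\delta_i$. At a jump, put $y=Z(t-)+\Delta x(t)$ and $Z_i(t)=y_i\wedge(\min y+b_i)$.

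Approximate $x$ uniformly on $[0,T]$ by step inputs starting at $x(0)$. By (8), their solutions converge uniformly. By Lemma 1(c), their jumps tend to zero, so the limit is continuous. If the limit has $Q_i<b_i$ on a compact interval, so do the approximations eventually, and hence $L_i$ is constant there. The limit therefore solves (2).

(c) Write $Z=Z^z$ and $Z'=Z^{z'}$. Let $a_\pm$ solve $\dot a=\delta_*(R'-R-a)$, with $a_+(0)=\max(z'-z)$ and $a_-(0)=\min(z'-z)$. The drift of $v=Z'-Z-a_+\mathbf 1$ is
$$g_i=(\delta_i-\delta_*)(R'-R-a_+)-\delta_iv_i,$$
and $R'-R-a_+\le\max v$. Lemma 2 with $\eta=0$ gives $Z'-Z\le a_+\mathbf 1$. By symmetry, $Z'-Z\ge a_-\mathbf 1$. Hence $a_-\le R'-R\le a_+$, so $a_+$ decreases and $a_-$ increases. Since $a_+-a_-$ decays at rate $\delta_*$, (9) follows.

For concavity, let $Y$ be a convex combination of two solutions, and let $Z$ start at $Y(0)$. Then $Y\in\mathcal D$. Since $q_i$ is convex, the drift of $v=Y-Z$ satisfies
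$$g_i\le\delta_i\big(q_i(Z)-q_i(Y)\big)\le\delta_i(\max v-v_i).$$
Lemma 2 with $\eta=0$ gives $Y\le Z$. ∎

### Step 2. Weak convergence

Let $\zeta_n$ be the first time that $|\hat Q^n|>n^{1/4}$. On $[0,T]$, the bracket of $\hat M^n(\cdot\wedge\zeta_n)$ is $O(n^{-1/4})$. Let $\tilde x^n$ be the input (3) with this stopped martingale in place of $\hat M^n$. Then $\tilde x^n\Rightarrow X(0)+\xi$, so $N_{\tilde x^n}[0,T]$ is bounded in probability as $n\to\infty$.

The inputs $x^n$ and $\tilde x^n$ agree up to $\zeta_n$. Lemma 1(b) therefore gives
$$\|\hat Q^n\|_{T\wedge\zeta_n}\le|\hat Q^n(0)|+N_{\tilde x^n}[0,T].$$
Thus $\mathbb P(\zeta_n\le T)\to0$ and $x^n\Rightarrow X(0)+\xi$. Skorokhod's representation theorem, (7) and (8) give the stated convergence. With Lemma 3(b), this proves Theorem 1. ∎

### Step 3. Moments and boundary estimates

From now on Assumption 3 holds and $n$ is large. **In Steps 3 to 6 we write $\beta,\delta,b,X$ for $\beta^n,\delta^n,\hat b^n,X^n$.** The diffusion has input $x(t)=X(0)+\beta t+\sqrt{\lambda_0}W(t)$. Constants depend only on $K,\lambda_0,b_*,\delta_*,\delta^*$, on bounds for $|\beta|$ and $|\hat Q^n(0)|$, and on $p$ and $T$ where these appear. The estimates for the diffusion therefore also hold for the limiting parameters.

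**Lemma 4.** *For $p\ge2$, $t\ge0$ and $\varepsilon^2\le\sigma\le1$,*
$$\Big\|\sup_{[t,t+1]}|\hat Q^n|\Big\|_{L^p}\le C,\qquad\big\|\omega_{x^n}[t,t+\sigma]\big\|_{L^p}+\big\|\hat L^n(t+\sigma)-\hat L^n(t)\big\|_{L^p}\le C\sqrt\sigma.$$
*On any interval of length at most $T$, $\mathbb P(N_{x^n}>k)\le Ck^{-p}$ for $1\le k\le n$. The same bounds hold for the diffusion, without the restrictions $\sigma\ge\varepsilon^2$ and $k\le n$.*

*Proof.* Let $\psi$ be the convolution of $z\mapsto\min z$ with a smooth probability density supported in $\{|y|\le b_*/8\}$. Its first and second derivatives are bounded, and $\partial_k\psi=0$ where $q_k>b_*/4$. The function $y_i=2+z_i-\psi(z)$ is invariant and lies between $1+q_i$ and $3+q_i$. Put $V_i=y_i^p$.

If $q_k(z)=b_k$, then $V_i(z+\varepsilon e_k)\ge V_i(z)$. So removing the indicators from (4) can only increase $\mathcal A_nV_i$. Since $\sum_k\partial_kV_i=0$, the arrival terms are then at most $Cy_i^{p-1}$. The abandonment term of a class $k\ne i$ vanishes unless $q_k\le b_*$, so it is also at most $Cy_i^{p-1}$. That of class $i$ is at most $C-cy_i^p$. Hence
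$$\mathcal A_nV_i\le C-cV_i.$$
Itô's formula gives the same drift bound for the diffusion, because $\partial_kV_i\ge0$ where $q_k=b_k$. Thus all moments at a fixed time are bounded uniformly in time.

The Burkholder–Rosenthal inequality now gives $\|\omega_{x^n}[t,t+\sigma]\|_{L^p}\le C(\sqrt\sigma+\varepsilon)$ for bounded $\sigma$. A union bound gives $\mathbb P(N_{x^n}>k)\le Ck(k^{-p/2}+\varepsilon^p)$. Since $p$ is arbitrary, the tail estimate follows.

On $\{N_{x^n}\le n\}$, the remaining bounds follow from (7) and Hölder's inequality. On the complement, bound the increases of $\hat Q^n$ and $\hat L^n$ by $\varepsilon$ times the number of arrivals. This quantity has $L^p$ norms $O(\sqrt n)$, and the probability of the complement decays faster than any power of $n$. For the diffusion, the terms involving $\varepsilon$ are absent. ∎

For the diffusion started at any $z\in\mathcal D$, the bounds on $\omega$, $N$ and $L$ do not depend on $z$. Comparing with $Z^0$ by (9), we also get $\|w(Z^z(t))\|_{L^p}\le Cw(z)$.

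**Lemma 5.** *Let $t>0$, $\tau=t\wedge1$, $r>0$ and $0<\sigma\le1$. Uniformly in the initial state of the diffusion,*
$$\mathbb P(b_i-X_i(t)\le r)\le\frac{Cr}{\sqrt\tau},\qquad\mathbb E\big(L_i(t+\sigma)-L_i(t)\big)\le\frac{C\sigma}{\sqrt\tau}.$$
*If $r\ge\varepsilon$, then $\mathbb P(b_i-\hat Q_i^n(t)\le r)\le C(r/\sqrt\tau)^{1/4}$.*

*Proof.* We may assume $b_i<\infty$ and, in the probability bounds, $r<b_*\sqrt\tau$. Consider any solution with $Q_i(t)\ge b_i-r$. Some class $j\ne i$ is empty at $t$. Put $\tilde x(s)=x(t)-x(t-s)$. Whenever $[t-s,t]$ is short, Lemma 1(a) and $Z_i(t-s)-Z_j(t-s)\le b_i$ give
$$\tilde x_i(s)-\tilde x_j(s)\ge-r-\delta^*s.\tag{10}$$
We treat each $j$ separately.

For the diffusion, $\tilde x$ is a Brownian motion with bounded drift, which we continue beyond time $t$. Let $\zeta$ be the exit time of $2r+\delta^*s+\tilde x_i(s)-\tilde x_j(s)$ from $(0,2\sqrt\tau)$. By the usual exit formulas, the exit is at the top with probability at most $Cr/\sqrt\tau$, and $\mathbb E\zeta\le Cr\sqrt\tau$. An exit at the bottom is compatible with (10) only if $\zeta>\tau/(4\delta^*)$ or $\|\tilde x\|_{\zeta\wedge1}\ge b_*/6$. By Markov's and Doob's inequalities, these events have probability at most $C\mathbb E\zeta/\tau$. This proves the first bound.

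The variables $\omega$ and $N$ of $[t,t+\sigma]$ are independent of $X(t)$. By Lemma 1(c) and (7),
$$L_i(t+\sigma)-L_i(t)\le3\omega1_{\{b_i-X_i(t)\le3\omega\}}+3\omega N1_{\{N>1\}}.$$
The first term has mean at most $C\mathbb E\omega^2/\sqrt\tau\le C\sigma/\sqrt\tau$. The second has mean at most $C\sigma$, by Hölder's inequality and $\mathbb P(N>1)\le C\sigma$.

For the chain, take $\theta=r\sqrt\tau/(4\delta^*)$. The interval $[t-\theta,t]$ fails to be short with probability at most $C(\sqrt\theta+\varepsilon)$. On $[0,\theta]$, the drifts and abandonments contribute to $\tilde x_i(s)-\tilde x_j(s)+\delta^*s$ a term whose supremum has mean at most $C\theta$. What remains is a centered compound Poisson process with jumps $\pm\varepsilon$ and variance rate of order one.

By optional stopping at the exit from $[-a,\sqrt\theta]$, this process stays above $-a$ on $[0,\theta]$ with probability at most $C(a+\varepsilon)/\sqrt\theta$. Taking $a=r+\theta^{3/4}$ bounds the total probability by $C(r/\sqrt\theta+\theta^{1/4})\le C(r/\sqrt\tau)^{1/4}$. ∎

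### Step 4. Derivatives of the diffusion semigroup

Let $f\in C^2(\mathbb R^K)$ have bounded Hessian and satisfy $|f(z)-f(z')|\le\operatorname{osc}(z-z')$. It suffices to prove the upper bound in (5) against these test functions, with constants independent of $f$. This follows from Kantorovich duality by mollifying $g\circ q$ for $1$-Lipschitz $g$.

Put $u_t(z)=\mathbb Ef(Z^z(t))$. By (9), $u_t$ is invariant and $|u_t(z)-u_t(z')|\le e^{-\delta_*t}\operatorname{osc}(z-z')$.

Let $\mathcal H$ consist of the affine functions $z_i-z_j$ for $i<j$, and $z_i-z_j-b_i$ for $i\ne j$ with $b_i<\infty$. Their zero sets are distinct hyperplanes. They contain $\partial\mathcal D$ and the kinks of the drift $\mu(z)=\beta-\delta\diamond q(z)$. Let $d_1(z)\le d_2(z)$ be the two smallest of the numbers $|\ell(z)|$, $\ell\in\mathcal H$, with $d_2=\infty$ if $\mathcal H$ has one element. Also set
$$d_0(z)=\min_i(b_i-q_i(z)),\qquad\rho=\rho(t,z)=\sqrt{t\wedge1}/w(z).$$

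We use two standard facts [17, Chapters III and IV; 18, Chapters IV and V] about the equation
$$\partial_sv=\tfrac{\lambda_0}2\Delta v+\tilde\mu\cdot\nabla v+g$$
on $(-1,0]\times B$, where $\tilde\mu$ and $g$ lie in a parabolic Hölder class $C^\alpha$.

- If $B$ is a ball, the Cauchy–Dirichlet problem with continuous data has a classical solution.
- (Schauder estimate.) Let $B$ be a ball or a half ball. In the second case, assume that $\partial_sv$ and $\nabla^2v$ are bounded and that the derivative of $v$ in a fixed transversal direction vanishes on the flat side. Then, on any smaller concentric cylinder, $\|v\|_{C^{2+\alpha}}\le C(\sup|v|+\|g\|_{C^\alpha})$. The constant depends on $\tilde\mu$ only through its $C^\alpha$ norm.

**Lemma 6.** *For $t>0$, $\nabla u_t$ extends continuously to $\mathcal D$, and $\partial_iu_t=0$ where $q_i=b_i$. Moreover,*
$$|\partial_tu_t|+|\nabla^2u_t|\le\frac{Ce^{-\delta_*t}}\rho,\qquad|\nabla^3u_t|\le\frac{Ce^{-\delta_*t}}{\rho(\rho\wedge d_2)},\qquad|\nabla^4u_t|\le\frac{Ce^{-\delta_*t}}{\rho(\rho\wedge d_1)^2}.\tag{11}$$
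*The first bound holds in the interior $\mathcal D^\circ$, and the other two hold where $d_1>0$.*

*Proof.* **Interior regularity.** Put $m_i(t,z)=\mathbb EZ_i^z(t)$. The functions $u$ and $m_i$ are continuous, and $u_{t-s}(Z^z(s))$ and $m_i(t-s,Z^z(s))$ are martingales. By optional stopping, on each interior cylinder they agree with the classical solution of
$$\partial_tv=\tfrac{\lambda_0}2\Delta v+\mu\cdot\nabla v\tag{12}$$
that has the same boundary values. So they solve (12) in $\mathcal D^\circ$.

By Step 3, $\mathbb E|Z^z(s)-z|\le C(\sqrt s+w(z)s)$ for $s\le1$. Hence $u$ varies by at most $Cre^{-\delta_*t}$ on the backward cylinder at $(t,z)$ of radius $r=c(\rho\wedge d_0)$. After rescaling this cylinder to unit size, the drift has bounded Lipschitz norm. The Schauder estimate gives
$$|\nabla^2u_t|\le Ce^{-\delta_*t}/(\rho\wedge d_0).\tag{13}$$

**The Hessian of $m_i$.** Equation (2) and Lemma 5 give $\partial_tm_i\ge-C/\rho$. By (9), $\nabla m_i$ is bounded, so (12) gives $\Delta m_i\ge-C/\rho$. Since $m_i$ is concave by Lemma 3(c), its Laplacian controls its Hessian. Therefore
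$$|\nabla^2m_i|\le C/\rho\quad\text{throughout }\mathcal D^\circ.\tag{14}$$

**The Hessian of $u$.** Let $0<s\le t$ and $g=u_{t-s}$. Suppose that $|\nabla^2g|/w$ is bounded on $\mathcal D^\circ$. For $z\in\mathcal D^\circ$ and a unit vector $e$, write $Z=Z^z(s)$ and $Z^\pm=Z^{z\pm he}(s)$. Then
$$g(Z^+)+g(Z^-)-2g(Z)=\nabla g(Z)\cdot(Z^++Z^--2Z)+\mathrm{Rem}_h.$$
By Lemma 5, $Z\in\mathcal D^\circ$ almost surely. By (9), $h^{-2}|\mathrm{Rem}_h|$ is dominated by a multiple of $w(Z)$, and its limit superior as $h\to0$ is at most $C|\nabla^2g(Z)|$.

By concavity, every coordinate of $Z^++Z^--2Z$ is nonpositive. Its expected absolute value is therefore minus a second difference of $m_i$. Letting $h\to0$ and using (14), we obtain
$$|\nabla^2u_t(z)|\le C\,\mathbb E|\nabla^2u_{t-s}(Z^z(s))|+Ce^{-\delta_*(t-s)}/\rho(s,z).\tag{15}$$

The choice $s=t$ is permitted because $f$ has bounded Hessian. It shows that
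$$\Gamma=\sup_{0<t\le T,\ z\in\mathcal D^\circ}e^{\delta_*t}\rho(t,z)|\nabla^2u_t(z)|$$
is finite, so every $s$ is permitted. Now take $s=(t\wedge1)/2$ and $a\in(0,1)$. By Lemma 5, the event $\{d_0(Z^z(s))\le a\sqrt s\}$ has probability at most $Ca$. On this event, bound the expectation in (15) using $\Gamma$ and the Cauchy–Schwarz inequality. Off it, use (13). The result is
$$\Gamma\le C\sqrt a\,\Gamma+C/a,$$
with $C$ independent of $f$ and $T$. A small fixed $a$ gives $\Gamma\le C$. Together with (12), this proves the first bound in (11). Since $\mathcal D$ is convex and $u$ is continuous, $\nabla u$ extends continuously to $(0,\infty)\times\mathcal D$.

**The boundary condition.** For $0<\theta<1$ we have $\theta\mathcal D\subset\mathcal D^\circ$. Apply Itô's formula to $u_{t-s}(\theta Z(s))$ for $s\le t/2$, and let $\theta\uparrow1$. The $ds$ term tends to zero by (12) and dominated convergence. Since $u_{t-s}(Z(s))$ is a martingale,
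$$\sum_k\int_0^\cdot\partial_ku_{t-s}(Z(s))\,dL_k(s)=0.$$
Start at a point $z$ where only class $i$ is full, and let class $j$ be empty. Initially only $L_i$ can increase. It does so immediately, since otherwise $Z_i-Z_j$ would exceed $b_i$ by the law of the iterated logarithm. Hence $\partial_iu_t(z)=0$. Such points are dense in $\{z\in\mathcal D:q_i(z)=b_i\}$.

**Higher derivatives.** Fix $(t,z)$ with $d_1(z)>0$. Choose a Euclidean ball with center $z_0$ and radius $r$, a small multiple of $\rho\wedge d_2$, that contains $z$ in its closed inner half. We can arrange that it either meets none of the hyperplanes or is centered on the only one it meets. Put
$$v(s,y)=e^{\delta_*t}\rho\,r^{-2}\big\{u_{t+r^2s}(z_0+ry)-u_t(z_0)-r\nabla u_t(z_0)\cdot y\big\}.$$
The first bound in (11) gives $|v|\le C$. The function $v$ solves the model equation with
$$\tilde\mu(y)=r\mu(z_0+ry),\qquad g(y)=e^{\delta_*t}\rho\,\mu(z_0+ry)\cdot\nabla u_t(z_0).$$
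Its spatial domain is a ball, or a half ball with $\partial_iv=0$ on the flat side. Both $\tilde\mu$ and $g$ have bounded Lipschitz norm and do not depend on time. They are continuous and affine on each side of the hyperplane, so their tangential derivatives are constant.

Apply the Schauder estimate to $v$, and then to its difference quotients in time and in tangential directions. This bounds $\nabla\partial_sv$ and every third derivative that contains a tangential direction. Differentiating the equation in the normal direction, off the hyperplane, bounds the remaining third derivative. If the ball meets no hyperplane, every direction can be treated as tangential. Scaling back gives the second bound in (11).

For the last bound, take $z_0=z$ and $r=c(\rho\wedge d_1)$. The coefficients are then affine, and we can differentiate twice in any direction. ∎

### Step 5. Comparison of generators

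At each state of the chain, $s\mapsto u_s(z)$ is absolutely continuous by (11). Put $\mathcal E_s=\mathcal A_nu_s-\partial_su_s$. Dynkin's formula gives
$$\mathbb Ef(\hat Q^n(t))-\mathbb Ef(X(t))=\int_0^t\mathbb E\,\mathcal E_s(\hat Q^n(t-s))\,ds.\tag{16}$$

**Pointwise bounds.** In (4), the terms of order $\varepsilon^{-1}$ cancel even on the boundary, because
$$\sum_i1_{\{q_i<b_i\}}\partial_iu_s=\sum_i\partial_iu_s=0.$$
Write $\bar s=s\wedge1$. By (11), $|\mathcal E_s|\le Ce^{-\delta_*s}w^2/\sqrt{\bar s}$ at every state. Where $d_1\ge2\varepsilon$, Taylor's formula and (12) give
$$\mathcal E_s(z)=\frac{\lambda_0\varepsilon}6\sum_i\partial_i^3u_s(z+a_i\varepsilon e_i)+O\Big(\frac{\varepsilon e^{-\delta_*s}w^2}{\sqrt{\bar s}}\Big),\qquad a_i\in[0,1].\tag{17}$$
Combining these two estimates, at every state we have
$$|\mathcal E_s|\le C\varepsilon e^{-\delta_*s}w^2\Big(\frac1{\bar s}+\frac\kappa{\sqrt{\bar s}}\Big),\qquad\kappa=\frac1{d_2+\varepsilon}+\frac1\varepsilon1_{\{d_1<2\varepsilon\}}.\tag{18}$$

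**An occupation estimate.** We claim that
$$\Big\|\int_t^{t+\sigma}\kappa(\hat Q^n(r))\,dr\Big\|_{L^2}\le C\sqrt\sigma\qquad(t\ge0,\ \varepsilon^2\le\sigma\le1).\tag{19}$$
Let $\Phi$ be the sum of the functions $(\ell^2+\varepsilon^2)^{1/2}$ for $\ell\in\mathcal H$, and $(\ell^2+\ell'^2+\varepsilon^2)^{1/2}$ for nonparallel $\ell,\ell'\in\mathcal H$. It is invariant and Lipschitz, uniformly in $\varepsilon$.

Each summand $\phi$ is the Euclidean length $|v(z)|_2$ of an affine vector function $v$. Let $p_i$ be the component of $\partial_iv$ orthogonal to $v(z)$. Then
$$\phi(z+\varepsilon e_i)-\phi(z)-\varepsilon\partial_i\phi(z)\ge\frac{\varepsilon^2|p_i|_2^2}{2\phi(z+\varepsilon e_i)}\ge\frac{\varepsilon^2|p_i|_2^2}{6\phi(z)}.$$
For a pair $\ell,\ell'$, the vectors $\partial_iv$ span a plane, so $\sum_i|p_i|_2^2\ge c$. For a single $\ell$, the same bound holds where $|\ell|<2\varepsilon$. If the two nearest hyperplanes are parallel, then $d_2\ge b_*/2$. Using $\sum_i\partial_i\Phi=0$, we conclude that
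$$c\kappa\le\mathcal A_n\Phi+Cw+C\varepsilon^{-1}\sum_i1_{\{q_i=b_i\}}.$$

Integrate this inequality along the chain. The integral of $\mathcal A_n\Phi$ differs from the increment of $\Phi(\hat Z^n)$ by a martingale. The integral of $\varepsilon\lambda_i^n1_{\{q_i=b_i\}}$ differs from the increment of $\hat L_i^n$ by a martingale. Both martingales have bracket rate at most $Cw$. Equation (2) and Lemma 4 now give (19).

**Decomposition in time.** Let $\tau=t\wedge1$. The part of (16) with $s\le2\varepsilon^2$ is $O(\varepsilon)$ by the first pointwise bound. The part with $s\ge1$ is $O(\varepsilon)$ by (18) and (19), summed over unit intervals.

It remains to sum the integrals $J(\sigma)$ over the blocks $[\sigma,2\sigma]$, where $\sigma=2^{-k}\tau\ge\varepsilon^2$ and $k\ge1$. By (18) and (19), each is $O(\varepsilon)$, but adding these bounds would lose a logarithm. We show instead that
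$$|J(\sigma)|\le C\varepsilon\big(\gamma^{1/64}+\varepsilon/\sqrt\sigma\big),\qquad\gamma=\sigma/\tau.\tag{20}$$
Both terms are geometric in $k$, so (20) gives the upper bound in (5) for all finite $t$.

**Approximation by a free walk.** We may assume $\gamma\le2^{-8}$. Put $\theta=\sigma\gamma^{-1/4}$, so that $4\sigma\le\theta\le\tau/2$. With $\hat A_i(r)=\varepsilon(A_i^n(r)-\lambda_i^nr)$, define
$$\tilde Z(r)=\hat Z^n(t-\theta)+\hat A(r)-\hat A(t-\theta),\qquad r\in[t-\theta,t].$$
Let $F_0$ be the event that $\sup_{[t-\theta,t]}|\hat Z^n-\tilde Z|>\gamma^{1/8}\sqrt\sigma$.

Put $r_1=\gamma^{1/4}\sqrt\tau\ge\varepsilon$. By Lemma 1(c), blocking in $[t-\theta,t]$ requires that this interval is not short, or that $3\omega\ge r_1$, or that some $b_i-\hat Q_i^n(t-\theta)\le r_1$. By Lemmas 4 and 5, this has probability at most $C\gamma^{1/16}$. The drift and the abandonments change $\hat Z^n$ by a total amount whose mean is at most $C\theta\le C\gamma^{1/4}\sqrt\sigma$. Hence $\mathbb P(F_0)\le C\gamma^{1/16}$.

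Let $F$ be the event that $d_1(\hat Z^n(r))\le2\sqrt\sigma$ for some $r\in[t-2\sigma,t]$. On $F\setminus F_0$, some $\ell\in\mathcal H$ satisfies
$$|\ell(\tilde Z(t-2\sigma))|\le4\sqrt\sigma+2\omega_{\hat A}[t-2\sigma,t].$$
Condition on $\hat Z^n(t-\theta)$, on this oscillation, and on the Poisson increments over $[t-\theta,t-2\sigma]$ of all classes except one that appears in $\ell$. The atoms of the remaining increment are at most $C\varepsilon/\sqrt\theta$. Thus $\mathbb P(F\setminus F_0)\le C\sqrt{\sigma/\theta}$, and $\mathbb P(F)\le C\gamma^{1/16}$.

**Cancellation of the leading term.** Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. For $s\in[\sigma,2\sigma]$, define
$$\Psi_{s,i}=\partial_i^2u_s\prod_{\ell\in\mathcal H}\chi(\ell/\sqrt\sigma)$$
on $\mathcal D$, and extend it by zero to $\mathbb R^K$. By (11), $|\nabla^j\Psi_{s,i}|\le Cw^3\sigma^{-(j+1)/2}$ for $j=0,1,2$. By (11), (17) and (18),
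$$\Big|\mathcal E_s-\frac{\lambda_0\varepsilon}6\sum_i\partial_i\Psi_{s,i}\Big|\le C\varepsilon w^3\Big[\frac1{\sqrt\sigma}+\frac\varepsilon{\sigma^{3/2}}+1_{\{d_1\le2\sqrt\sigma\}}\Big(\frac1\sigma+\frac\kappa{\sqrt\sigma}\Big)\Big].$$
By Hölder's inequality, Lemma 4 and (19), the right side contributes at most $C\varepsilon(\sqrt\sigma+\varepsilon/\sqrt\sigma+\mathbb P(F)^{1/4})$ to $J(\sigma)$. This is within (20).

For the leading term, splitting according to $F_0$ gives
$$\sigma\big|\mathbb E\partial_i\Psi_{s,i}(\hat Z^n(t-s))-\mathbb E\partial_i\Psi_{s,i}(\tilde Z(t-s))\big|\le C\big(\gamma^{1/8}+\mathbb P(F_0)^{1/2}\big).$$
The $i$th coordinate of $\tilde Z(t-s)$ contains an independent summand $\varepsilon\Pi$, where $\Pi$ is Poisson with mean $\nu\ge c\theta/\varepsilon^2$. For $h$ of polynomial growth,
$$\big|\mathbb E\big(h(\Pi+1)-h(\Pi)\big)\big|=\big|\mathbb E\,h(\Pi)(\Pi/\nu-1)\big|\le\nu^{-1/2}\|h(\Pi)\|_{L^2}.$$
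Replace $\partial_i\Psi_{s,i}$ by its difference quotient with step $\varepsilon$, and apply this inequality conditionally. We get
$$\sigma\big|\mathbb E\partial_i\Psi_{s,i}(\tilde Z(t-s))\big|\le C\big(\varepsilon/\sqrt\sigma+\sqrt{\sigma/\theta}\big).$$
Since $\sqrt{\sigma/\theta}=\gamma^{1/8}$, this proves (20).

### Step 6. The path coupling

A unit Poisson process $\Pi$ and a standard Brownian motion $B$ can be coupled so that
$$\sup_{a\ge0}\frac{|\Pi(a)-a-B(a)|}{\log(2+a)}$$
has all moments; see [13, 14] and [15, Section 7.5]. A union bound over pairs of unit intervals shows that
$$\sup_{a,a'\ge0}\frac{|B(a)-B(a')|}{\sqrt{(1+|a-a'|)\log(2+a+a')}}$$
also has all moments. Take $2K$ independent pairs $(\Pi_i,B_i)$ and $(\Pi_i',B_i')$ of this kind. Build the chain from $A_i^n(t)=\Pi_i(\lambda_i^nt)$ and $G_i^n=\Pi_i'(\Theta_i^n)$, where $\Theta_i^n(t)=\varepsilon^{-1}\delta_i\int_0^t\hat Q_i^n$.

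Let $Y$ be the queue-length part of the solution of (2) with input
$$y_i(t)=\hat Q_i^n(0)+\beta_it+\varepsilon B_i(\lambda_i^nt)-\varepsilon B_i'(\Theta_i(t)),\qquad\Theta_i(t)=\frac{\delta_i}\varepsilon\int_0^{(t-\varepsilon)^+}Y_i.$$
The delay lets us construct $Y$ successively on intervals of length $\varepsilon$. On each interval the clocks are determined by the past, and the unused parts of the Brownian motions are independent Brownian motions. The noise in $y$ is therefore a continuous martingale with diagonal bracket. By Lévy's characterization, its coordinates are $\int\nu_i\,dW_i$ for a standard Brownian motion $W$, where
$$\nu_i(t)^2=\lambda_0+\varepsilon\beta_i+\varepsilon\delta_iY_i(t-\varepsilon)1_{\{t>\varepsilon\}}.$$

Itô's formula for the functions $V_i$ and Gronwall's inequality bound all moments of $Y(t)$ for $t\le T$. As in Lemma 4, all moments of $N_y[0,T]$ and $\|Y\|_T$ are then bounded. Drive $X$ by this $W$. Then $\|x-y\|_T$ has $L^2$ norm $O(\varepsilon)$, so (8) gives $\mathbb E\|X-Y\|_T\le C\varepsilon$.

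Put $H=\|\hat Q^n-Y\|_T$, so that $\|\Theta^n-\Theta\|_T\le C(H/\varepsilon+\|Y\|_T)$. On $\{N_{x^n}[0,T]\le n\}$, the two suprema above and (8) give
$$H\le\Xi\big(\varepsilon\log n+\sqrt{\varepsilon H\log n}\big),$$
where all moments of $\Xi$ are bounded uniformly in $n$. Thus $H\le(2\Xi+\Xi^2)\varepsilon\log n$ on that event. By Lemma 4 and the Cauchy–Schwarz inequality, the complement contributes $O(\varepsilon)$ to $\mathbb EH$. This proves the upper bound in (6).

### Step 7. Steady state, limiting parameters and lower bounds

We now distinguish $X^n$ from $X$ again.

**Steady state.** The chain is irreducible. It is positive recurrent by the drift inequality for $\sum_iV_i$. By (9), the semigroup of either diffusion is a strict contraction for the Wasserstein distance built on $\operatorname{osc}$. So each process has a unique stationary law and converges to it. The convergence holds in $\mathcal W$ because second moments are bounded. Bounds that are uniform in $t$ therefore extend to $t=\infty$.

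**Limiting parameters.** Drive $X^n$ and $X$ by the same Brownian motion. By (8) and Lemma 4, $\mathbb E\|X^n-X\|_T\le C_T\eta_n$.

On $[k,k+1]$, let $\tilde X$ have the limiting parameters and start from the entrywise minimum $X^n(k)\wedge b$. This point is within $|X^n(k)|^2\eta_n$ of $X^n(k)$. So (8) gives $\mathbb E\sup_{[k,k+1]}|X^n-\tilde X|\le C\eta_n$. By (9), the function $a(t)=\mathbb E\operatorname{osc}(X^n(t)-X(t))$ satisfies
$$a(t)\le e^{-\delta_*(t-k)}a(k)+C\eta_n\qquad(k\le t\le k+1).$$
Hence $\sup_ta(t)\le C\eta_n$, which completes the upper bounds.

The next two arguments apply equally to $X$ and $X^n$.

**Lower bound in (5).** The $2$-Lipschitz function $f(z)=\operatorname{dist}(z_1-z_2,\varepsilon\mathbb Z)$ vanishes on the states of the chain. Let $t\ge1$. By Lemmas 4 and 5, the increment of $X_1-X_2$ over $[t-\varepsilon^2,t]$ equals $\varepsilon\sqrt{2\lambda_0}\,\mathcal N$ plus an error of $L^1$ norm $O(\varepsilon^2)$. Here $\mathcal N$ is standard normal and independent of the past. Thus
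$$\mathbb Ef(X(t))\ge\varepsilon\min_{y\in[0,1]}\mathbb E\operatorname{dist}\big(y+\sqrt{2\lambda_0}\,\mathcal N,\mathbb Z\big)-C\varepsilon^2\ge c\varepsilon.$$

**Lower bound in (6).** Fix a small $a>0$, and put $h=a\varepsilon^2\log n$ and $k=\lceil a^{1/3}\log n\rceil$. Consider the $\lfloor T/h\rfloor$ consecutive windows of length $h$ in $[0,T]$.

By Gaussian tail bounds, (2) and Lemma 1(c), with probability tending to one the increment of $X$ over every window is at most $C_1\sqrt a\,\varepsilon\log n$. The constant $C_1$ does not depend on $a$.

For the chain, at the start of each window choose an empty class $j$ and another class $i$. Consider the event that the window contains exactly $k$ arrivals of class $j$, no arrival of class $i$, and no abandonment of class $j$. Its conditional probability given the past is at least
$$e^{-(\lambda_i^n+\lambda_j^n+\delta^*k)h}(\lambda_j^nh/k)^k.$$
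This exceeds $n^{-1/2}$ if $a$ is small and $n$ is large. So, with probability tending to one, the event occurs in some window. Since $k\le b_j^n$, none of these arrivals is blocked, and $\hat Q_j^n-\hat Q_i^n$ increases by at least $k\varepsilon$ in that window.

Under every coupling, with probability tending to one, we therefore have
$$4\|\hat Q^n-X\|_T\ge\big(a^{1/3}-2C_1\sqrt a\big)\varepsilon\log n.$$
The coefficient is positive for small $a$. This proves Theorem 2. ∎

**Remark 1** (Semimartingale decomposition). Let $\xi(t)=\beta t+\sqrt{\lambda_0}W(t)$. Then
$$R(t)=\sum_j\int_0^t1_{\{X_j=0\}}\,d\xi_j-\Lambda(t),\qquad dX_i=d\xi_i-\delta_iX_i\,dt-dL_i-dR,$$
where $\Lambda$ is continuous and nondecreasing, and increases only when at least two queues are empty.

To prove this, note that $Z_i-Z_j$ has quadratic variation $2\lambda_0t$. By the occupation density formula, the empty queue is unique at almost every time. Apply Itô's formula to the concave function $-a\log\sum_je^{-z_j/a}$ and let $a\downarrow0$. Its gradient converges boundedly to the uniform distribution on the empty classes. So the integrals against $dL_j$ and $\delta_jX_j\,dt$ vanish in the limit, and those against $d\xi_j$ converge to the displayed ones. The second-order terms are nonincreasing and must then converge to a continuous nonincreasing process $-\Lambda$. Where $j$ is the only empty class, $R=Z_j$ locally, so $\Lambda$ is locally constant.

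When only class $k$ is empty, each other coordinate $X_i$ has drift $\beta_i-\beta_k-\delta_iX_i$ and variance rate $2\lambda_0$. Two such coordinates have covariance rate $\lambda_0$. The equation in [1, Theorem 1] has drift $\beta_i-\delta_iX_i$, covariance rate $2\lambda_0$, and no term $\Lambda$. The test functions used there are invariant, so they cannot detect terms parallel to $\mathbf 1$.

**Example 1.** Let $K=2$, with $\xi$ as in Remark 1. Then $Y=X_1-X_2$ lives in $[-b_2,b_1]$ and satisfies
$$dY=(\beta_1-\beta_2-\delta_1Y^++\delta_2Y^-)\,dt+\sqrt{2\lambda_0}\,dB-dL_1+dL_2$$
for a standard Brownian motion $B$. This is the double-ended limit in [5] and [1, Example 1]. We have $X_1=Y^+$, and by Tanaka's formula $\Lambda$ is half the local time of $Y$ at zero.

Now take infinite buffers, $\beta=0$, $\delta_1=\delta_2$ and $X(0)=0$. Then $Y$ is a centered Ornstein–Uhlenbeck process, so $\mathbb EX_1(t)>0$ for $t>0$. The equation printed in [1, Theorem 1] has a bounded diffusion matrix and would give $\mathbb EX_1(t)=-\delta_1\int_0^t\mathbb EX_1(s)\,ds$. That forces $\mathbb EX_1\equiv0$, so the term $\Lambda$ cannot be omitted.

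We close with two comments. First, in the original units (5) gives $|\mathbb EQ_i^n(t)-\sqrt n\,\mathbb EX_i^n(t)|\le C$ for all $t\in[0,\infty]$. The diffusion therefore predicts mean queue lengths to within a bounded number of components. Second, the bounds are sharp in $n$ only. We have not optimized their dependence on $K$, $b_*$ or $\delta_*$, and we claim no rate for non-Poisson arrivals.
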